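\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\title{\bf Short Proofs of Duality and Incremental Complexity\\ for Best Subset Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren and Qian analyze $\ell_0$-regularized learning through three theorems: a
characterization of strong duality, a range estimate for the dual optimum, and a
complexity bound for an incremental algorithm. We prove the first two at full
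strength by completing squares. The third is false as printed, because the
algorithm need not terminate. We prove a bound of the same form, with explicit
constants, for an amended algorithm. The proofs are self-contained, and none of
them differentiates the dual objective.
\end{abstract}

\section{Introduction}

Best subset selection fits a model while charging for each feature that it uses.
Given samples $x_1,\dots,x_n\in\R^p$ and convex losses $l_i:\R\to\R$, we consider
\begin{equation}\label{eq:primal}
\min_{\beta\in\R^p}P(\beta)=\sum_{i=1}^n l_i(x_i^\top\beta)+\sum_{j=1}^p\rho(\beta_j),
\qquad \rho(b)=\lambda_0\mathbf I\{b\ne0\}+\lambda_1|b|+\lambda_2b^2 .
\end{equation}
Here $\lambda_0,\lambda_1\ge0$ and $\lambda_2>0$.

Dual methods for cardinality constraints were developed in \cite{Pilanci,Liu}.
Ren and Qian \cite{RQ} treat \eqref{eq:primal} with a \emph{duality theorem}
(their Theorem~E.3), a \emph{range theorem} (their Theorem~2.1) and a
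\emph{complexity theorem} (their Theorem~4.1). The first two already appear in
\cite{RFL}. For $\lambda_1=0$, the dual is also derived in \cite{Askari}, and the
associated convex relaxation is the reverse Huber, or perspective, relaxation
\cite{Pilanci,Dong}.

On the algorithmic side, the range theorem adapts the GAP safe ball of
\cite{Fercoq,Ndiaye}, which was sharpened for convex problems in \cite{RYU}.
Screening rules for $\ell_0$ regression are given in \cite{AG}. The division of
the cost into inclusion, screening and accuracy pursuit goes back to
\cite{SAIF}, and the time that screening needs to identify the active set is
studied in \cite{NFS}.

\textbf{Our contributions} are as follows. (1) We obtain the whole duality
theorem from one scalar identity, and the range theorem directly from the
definition of smoothness. No hypothesis is added to either. (2) We show that the
complexity theorem cannot be proved as stated: its algorithm may never stop, and
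its bound on the number of inclusion steps can fail even under strong duality.
(3) We amend the algorithm and prove that bound, together with a cost bound of
the form claimed in \cite{RQ}. This last result is a correction of the printed
statement, and it does not cover the original algorithm.

Section~\ref{sec:duality} states the duality and range theorems.
Sections~\ref{sec:algorithm} and~\ref{sec:analysis} give the algorithm and its
complexity, and Section~\ref{sec:examples} gives the counterexamples.
Section~\ref{sec:discussion} compares our proofs with earlier ones, and
Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\medskip
\noindent\textbf{Notation.}
The matrix $X$ has rows $x_i^\top$ and columns $x_{\cdot j}$, and
$\tau_j(\alpha)=x_{\cdot j}^\top\alpha$. Norms are Euclidean, and
$t_+=\max\{t,0\}$. The conjugate of $l_i$ is $l_i^*(a)=\sup_u\{au-l_i(u)\}$, and
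$\F^n$ is the set of $\alpha\in\R^n$ with every $l_i^*(\alpha_i)$ finite. By
definition, $l_i(u)+l_i^*(a)\ge au$, with equality exactly when
$a\in\partial l_i(u)$ (the Fenchel--Young inequality). A loss is
\emph{$1/\mu$-smooth} if it is differentiable and
$l_i(v)\le l_i(u)+l_i'(u)(v-u)+(v-u)^2/(2\mu)$ for all $u,v$. The square loss is
$l_i(u)=\frac12(u-y_i)^2$, for which $\mu=1$.

\section{Properties of the Generalized Sparse Problem}\label{sec:duality}

\subsection{Dual Problem}

The Lagrangian of \eqref{eq:primal} is
\[
L(\beta,\alpha)=\sum_{i=1}^n\big(\alpha_ix_i^\top\beta-l_i^*(\alpha_i)\big)
+\sum_{j=1}^p\rho(\beta_j).
\]

\begin{definition}
A pair $(\bar\beta,\bar\alpha)\in\R^p\times\F^n$ is a \emph{saddle point} if
$L(\bar\beta,\alpha)\le L(\bar\beta,\bar\alpha)\le L(\beta,\bar\alpha)$ for all
$(\beta,\alpha)\in\R^p\times\F^n$.
\end{definition}

Put $b_0=\sqrt{\lambda_0/\lambda_2}$ and $\theta=\lambda_1+2\lambda_2b_0$. For
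$\tau\in\R$, define
\[
M=\max\{|\tau|,\theta\},\qquad
w=\frac{M-\lambda_1}{2\lambda_2}\ge b_0,\qquad
\Psi(\tau)=\lambda_0-\lambda_2w^2\le0 .
\]
Note that $\Psi(\tau)=0$ exactly when $|\tau|\le\theta$. The dual objective and
the primal-dual link are
\[
D(\alpha)=-\sum_{i=1}^nl_i^*(\alpha_i)+\sum_{j=1}^p\Psi(\tau_j(\alpha)),
\qquad
\mathfrak B(\tau)=
\begin{cases}
\{-\sign(\tau)w\}&\text{if }|\tau|>\theta,\\
\{0,-\sign(\tau)w\}&\text{if }|\tau|=\theta,\\
\{0\}&\text{if }|\tau|<\theta.
\end{cases}
\]
These are the functions of \cite{RQ}, where they are written in terms of
$\eta_j=-\tau_j/(2\lambda_2)$ and $\eta_0=\theta/(2\lambda_2)$. With this choice
of $w$, one identity holds on both sides of the threshold:
\begin{equation}\label{eq:key}
\tau b+\rho(b)-\Psi(\tau)
=\lambda_2(|b|-w)^2+(M|b|+\tau b)-\lambda_0\mathbf I\{b=0\}.
\end{equation}
To check it, expand the square and use $M=\lambda_1+2\lambda_2w$.

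\begin{theorem}[Duality]\label{thm:duality}
The function $P$ attains its minimum, and $D$ is concave and attains its maximum.
For $(\bar\beta,\bar\alpha)\in\R^p\times\F^n$, consider the conditions
\begin{itemize}
\item[(a)] $\bar\beta$ minimizes $P$;
\item[(b)] $\bar\alpha_i\in\partial l_i(x_i^\top\bar\beta)$ for all $i$;
\item[(c)] $\bar\beta_j\in\mathfrak B(\tau_j(\bar\alpha))$ for all $j$.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item The pair $(\bar\beta,\bar\alpha)$ is a saddle point if and only if
(a)--(c) hold. Moreover, (b) and (c) imply (a).
\item A saddle point exists if and only if
$\max_\alpha\min_\beta L=\min_\beta\max_\alpha L$.
\item For every $\alpha\in\F^n$ we have $\min_\beta L(\beta,\alpha)=D(\alpha)$.
The minimizers are the vectors with $\beta_j\in\mathfrak B(\tau_j(\alpha))$ for
all $j$.
\item (Strong duality.) Conditions (a)--(c) hold if and only if $\bar\alpha$
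maximizes $D$ and $P(\bar\beta)=D(\bar\alpha)$.
\end{enumerate}
\end{theorem}

\subsection{Dual Variable Estimation}

From now on, $\bar\alpha$ denotes a maximizer of $D$. It need not belong to a
saddle point. We call $D$ \emph{$\gamma$-strongly concave} if
$D+\frac\gamma2\|\cdot\|^2$ is concave.

\begin{theorem}[Range]\label{thm:ball}
Assume that every $l_i$ is $1/\mu$-smooth. Then $D$ is $\mu$-strongly concave.
For $\gamma=\mu$, and for any larger $\gamma$ such that $D$ is $\gamma$-strongly
concave,
\[
\frac\gamma2\|\alpha-\bar\alpha\|^2\le D(\bar\alpha)-D(\alpha)\le P(\beta)-D(\alpha)
\qquad\text{for all }\alpha\in\F^n,\ \beta\in\R^p .
\]
In particular, $\bar\alpha$ is unique and lies within
$\sqrt{2(P(\beta)-D(\alpha))/\gamma}$ of $\alpha$.
\end{theorem}

\section{Algorithm}\label{sec:algorithm}

In this section and the next, the losses are $1/\mu$-smooth and
$\|x_{\cdot j}\|=1$ for all $j$, as in \cite{RQ}. For a feature set $\A$, let
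$D_\A$ be $D$ with the sum over $j$ restricted to $\A$. Both theorems above apply
to this sub-problem, so $D_\A$ has a unique maximizer $\bar\alpha_\A$. Also
$D_\A\ge D$, because $\Psi\le0$.

\subsection{Primal-dual Updating}

The gap $P-D$ may stay away from zero (Section~\ref{sec:ex1}). We therefore
measure progress with the convex relaxation
\[
Q(z)=\sum_il_i(x_i^\top z)+\sum_jq(z_j),\qquad
q(b)=\theta|b|+\lambda_2(|b|-b_0)_+^2 .
\]
Expanding gives
$q(b)=\lambda_0+\lambda_1|b|+\lambda_2b^2-\lambda_2(b_0-|b|)_+^2$. Hence
\begin{equation}\label{eq:envelope}
0\le\rho(b)-q(b)\le\lambda_0,\qquad\text{and}\qquad
\rho(b)=q(b)\ \text{ if } b=0 \text{ or } |b|\ge b_0 .
\end{equation}
With $q$ in place of $\rho$, identity \eqref{eq:key} becomes
\begin{equation}\label{eq:g}
g(\tau,b):=\tau b+q(b)-\Psi(\tau)
=\lambda_2(|b|-w)^2+(M|b|+\tau b)-\lambda_2(b_0-|b|)_+^2\ \ge0,
\end{equation}
where the inequality uses $w\ge b_0$ and $M\ge|\tau|$. For $z$ supported in $\A$,
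the Fenchel--Young inequality gives
\begin{equation}\label{eq:weak}
Q(z)-D_\A(\alpha)\ \ge\ \sum_{j\in\A}g(\tau_j(\alpha),z_j)\ \ge\ 0 .
\end{equation}
The first inequality is an equality when $\alpha_i=l_i'(x_i^\top z)$ for all $i$.

\begin{algorithm}[ht]
\caption{$\mathrm{Inner}(\A,\epsilon)$}\label{alg:inner}
$k\gets|\A|$;\quad
$\omega\gets\big(1+\frac{2k(1+\lambda_0k/\epsilon)}{\mu\lambda_2}\big)^{-1}$;\quad
$z\gets0$\;
\While{\textbf{True}}{
 $\alpha_i\gets l_i'(x_i^\top z)$ for all $i$;\quad
 $G\gets\sum_{j\in\A}g(\tau_j(\alpha),z_j)$\;
 \lIf{$G<\epsilon$}{\Return $(z,\alpha)$}
 choose $\beta_j\in\mathfrak B(\tau_j(\alpha))$ for $j\in\A$, and set
 $\beta_j=0$ for $j\notin\A$\;
 $z\gets z+\omega(\beta-z)$\;
}
\end{algorithm}

For the square loss, Algorithm~\ref{alg:inner} performs the update
$\alpha\gets\alpha+\omega(X\beta-y-\alpha)$. This is the dual ascent of
\cite{RQ}, without its additional coordinate descent step.

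\subsection{Active Incremental Strategy}

The outer loop uses the screening test $|\tau_j(\alpha)|+r<\theta$ of \cite{RQ},
with the radius $r$ taken from the sub-problem. It includes \emph{every} feature
that the test does not discard. The rule in \cite{RQ} includes only the
$h=\lceil c\log p\rceil$ unused features with the largest $|\tau_j(\alpha)|$.

\begin{algorithm}[ht]
\caption{Incremental algorithm with target $\xi$ and inclusion tolerance
$\bar\xi$}\label{alg:outer}
$\A_0\gets\emptyset$;\quad $r\gets\sqrt{2\bar\xi/\mu}$\;
\For{$s=0,1,2,\dots$}{
 $(z,\alpha)\gets\mathrm{Inner}(\A_s,\bar\xi)$\;
 $\K\gets\{j:|\tau_j(\alpha)|+r\ge\theta\}$\tcp*{screening}
 \If{$\K\subseteq\A_s$}{
  \Return $\mathrm{Inner}(\K,\min\{\xi,\bar\xi\})$\tcp*{accuracy pursuit}}
 $\A_{s+1}\gets\A_s\cup\K$\tcp*{inclusion}
}
\end{algorithm}

\section{Algorithm Analysis}\label{sec:analysis}

Define the optimal active set, the set of ties, and the margin by
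\[
\A^*=\{j:|\tau_j(\bar\alpha)|\ge\theta\},\qquad
N=\{j:|\tau_j(\bar\alpha)|=\theta\},\qquad
\delta=\min_{j\notin N}\big||\tau_j(\bar\alpha)|-\theta\big| .
\]
The margin is always positive (an empty minimum is $+\infty$). Put
$\phi(a,c)=\frac1a\log\frac ca$. The function $\Omega$ of \cite{RQ} is then
$\Omega(a,b,c)=\phi(a,c)-\phi(b,c)$. Our constants are
\[
\widehat\xi=\max\{P(0)-D(\bar\alpha),\,2\bar\xi\},\qquad
\widetilde\xi=\max\{\xi,\bar\xi\},\qquad
c(k)=4\widehat\xi+\frac{8k(\widehat\xi+\lambda_0k)}{\mu\lambda_2}.
\]
Let $m$ be the number of inclusion steps, $c^s=c(|\A_s|)$, $c^*=c(|\A^*|)$ and
$\widehat c=\max_sc^s$. Let $\overline{|\A|}$ and $\bar c$ be the root mean
squares of $|\A_s|$ and $c^s$ over $1\le s\le m$. Cost counts arithmetic
operations and evaluations of the $l_i'$.

\begin{theorem}[Complexity]\label{thm:complexity}
Assume that every $l_i$ is $1/\mu$-smooth, that $\|x_{\cdot j}\|=1$ for all $j$,
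and that $0<\bar\xi\le\delta^2\min\{\frac\mu8,\frac1{16\lambda_2}\}$. For every
$\xi>0$, Algorithm~\ref{alg:outer} makes $m\le|\A^*|$ inclusion steps, ends with
$\K=\A^*$, and returns a pair with
\[
P(z)-D(\alpha)<\xi+\lambda_0|N| .
\]
Its cost is $O(np)$ if $\A^*$ is empty, and otherwise
\begin{equation}\label{eq:cost}
O\Big(n\,\bar c\,\overline{|\A|}\,|\A^*|\,\Omega(\bar\xi,\widehat\xi,\widehat c)
+np|\A^*|+n\,c^*|\A^*|\,\Omega(\xi,\widetilde\xi,c^*)\Big),
\end{equation}
with an absolute implied constant.
\end{theorem}

\begin{remark}
The bound in \cite{RQ} has a fourth term for screening. That term vanishes when
$\bar\xi$ is at most the screening threshold, which here is $\mu\delta^2/8$. Thus
\eqref{eq:cost} is the expression of \cite{RQ}, with our constants in place of
theirs. As in \cite{RQ}, the admissible $\bar\xi$ depends on the unknown solution,
and the bound involves the sizes of the sets $\A_s$ actually visited. Our rule
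may add more than $h$ features in one step.
\end{remark}

\begin{remark}\label{rmk:generic}
The target gap $\xi$ is reached whenever $N=\emptyset$ or $\lambda_0=0$. For the
square loss, this covers almost every $y$ for which a saddle point exists.
Indeed, fix $X$ and the $\lambda$'s, and let a saddle point have support $S$ and
signs $\sigma$. Conditions (b) and (c) give
$(2\lambda_2I+X_SX_S^\top)\bar\alpha=-2\lambda_2y-\lambda_1X_S\sigma$. So
$\bar\alpha$ is an invertible affine function of $y$, and a tie confines $y$ to
one of finitely many hyperplanes.
\end{remark}

\section{Examples}\label{sec:examples}

All three examples use the square loss and columns of unit norm. They therefore
satisfy the hypotheses of the complexity theorem in \cite{RQ}.

\subsection{The Gap Need Not Close}\label{sec:ex1}

Take $n=p=1$, $X=1$, $y=\frac32$, $\lambda_0=\lambda_2=\frac12$ and $\lambda_1=0$.
Then $\min P=\min\{P(0),P(\frac34)\}=\frac{17}{16}$, whereas \eqref{eq:weak} gives
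$D\le Q(\frac12)=1$. Every pair has gap at least $\frac1{16}$. The only exit from
Algorithm~2 of \cite{RQ} is the test $P-D<\xi$, so it never stops when
$\xi\le\frac1{16}$. This refutes the printed complexity theorem. It also refutes
the assertion in \cite[Remark~E.1]{RQ} that the minimax equality always holds for
the square loss.

\subsection{Including $h$ Features Is Not Enough}\label{sec:ex2}

Let $n=p$, $a=1/(4\sqrt p)$, $d=\sqrt{1-4a^2}$, and
$(\lambda_0,\lambda_1,\lambda_2)=(0,a/2,a^2/8)$. In the standard basis, take
\[
x_{\cdot1},x_{\cdot2}=ae_1\pm\sqrt{1-a^2}\,e_2,\qquad
x_{\cdot j}=2ae_1+de_j\quad(j\ge3),\qquad
y=5e_1-\frac{2a}d\sum_{j\ge3}e_j .
\]
The pair $\bar\beta=(2/a,2/a,0,\dots,0)$, $\bar\alpha=X\bar\beta-y$ has
$\tau_1=\tau_2=-a$ and $\tau_j=0$ for $j\ge3$. It satisfies (b) and (c). So strong
duality holds, $\A^*=\{1,2\}$ and $N=\emptyset$.

Now solve exactly a sub-problem on $k\ge0$ of the features $j\ge3$. By (b) and
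(c), each of these features has coefficient $t=7.5a/(d^2+4a^2k+a^2/4)$, and
$t\le7.5a$ if $k\ge1$. Hence $R:=-\alpha_1=5-2akt\ge5-15a^2k>4$. Every unused
$j\ge3$ then has
\[
|\tau_j(\alpha)|=2a(R-1)>aR=|\tau_1(\alpha)|=|\tau_2(\alpha)| .
\]
Moreover $\|\alpha-\bar\alpha\|\ge R-1>3$. By Theorem~\ref{thm:ball}, the gap
exceeds $9/2$ and the screening radius of \cite{RQ} exceeds $\theta$, so nothing
is discarded. For $\xi\le1$, the rule of \cite{RQ} therefore takes all $p-2$
inactive features before an active one. This needs at least $(p-2-|\A_0|)/h$
steps, although $|\A^*|=2$.

\subsection{Ties Are Hard Even Under Strong Duality}

Consider exact cover by $3$-sets $T_1,\dots,T_p$, which is NP-complete \cite{GJ}.
Give $X$ three equal rows for each ground element, with entry $\frac13$ in column
$j$ if the element lies in $T_j$ and $0$ otherwise. Take $y=\frac23\mathbf1$,
$\alpha^\circ=-\frac13\mathbf1$, and the $\lambda$'s of Section~\ref{sec:ex1}.
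Every $\tau_j(\alpha^\circ)$ equals $-1$. If $v$ is the indicator vector of the
support of $\beta$, then
\[
P(\beta)-D(\alpha^\circ)=\tfrac12\|X\beta-\tfrac13\mathbf1\|^2+\tfrac12\|\beta-v\|^2 .
\]
Suppose an exact cover exists. Its indicator makes this gap zero, so strong
duality holds and $\bar\alpha=\alpha^\circ$. Any pair with gap below
$\xi=1/(72p)$ then satisfies
$\|Xv-\frac13\mathbf1\|<(1+\sqrt p)\sqrt{2\xi}\le\frac13$. The entries of
$Xv-\frac13\mathbf1$ are multiples of $\frac13$, so $v$ is an exact cover. Unless
$\mathrm P=\mathrm{NP}$, no algorithm polynomial in the input size and $1/\xi$
reaches gap $\xi$ on all instances with strong duality.

\section{Discussion}\label{sec:discussion}

We now say what is simpler in each proof, and which ideas are borrowed.

The duality theorem is proved in \cite{RQ} through a case analysis of the scalar
problem, a saddle point lemma, and separate arguments for the two directions of
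each equivalence. Here \eqref{eq:key} displays the minimum and all minimizers at
once, and each equivalence says that two nonnegative terms vanish. That last
step is classical \cite[Section~36]{Rockafellar}, and we claim no novelty for it.

The range theorem is proved in \cite{RQ} with a Hessian of $\Psi$, which need not
exist at the threshold. The shorter argument of \cite[Theorem~6]{Ndiaye} quotes
the duality between smoothness and strong convexity, and then applies a
first-order optimality condition. We keep its idea of combining strong concavity
with weak duality, but need neither tool. Our starting inequality is the refined
Fenchel--Young inequality of \cite[Lemma~A.2]{RYU}. There it is deduced from
strong convexity. We obtain it by one substitution and read strong convexity off
from it.

The only proof of the complexity bound known to us is the one in \cite{RQ}. It
assumes that the inner solver reaches any prescribed gap, and that each inclusion
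step adds an active feature. Sections~\ref{sec:ex1} and~\ref{sec:ex2} refute
these assumptions. For the amended algorithm, Lemmas~\ref{lem:inner}
and~\ref{lem:outer} prove their counterparts. We need no bound on the iterates or
super-gradients, and no Lipschitz estimate for the link. Lemma~\ref{lem:outer}
adapts Clarkson's observation that the violated constraints of a linear program
include a member of an optimal basis \cite{Clarkson}; see \cite{AS} for convex
programs. The condition $2r\le\delta$ is the identification argument of
\cite{NFS}. Algorithm~\ref{alg:inner} is a generalized conditional gradient
method, whose relation to dual ascent is explained by Bach \cite{Bach}. Bounding
the decrease of a step by the gap is standard \cite{Bach,Dunner}. An additive
error proportional to $\lambda_0$ also occurs in \cite{Askari}, with the rank of
$X$ plus one in place of $|N|$.

\section{Conclusion}\label{sec:conclusion}

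One completed square gives the dual problem, the link, the conditions for strong
duality, and the estimate that drives the inner solver. The duality and range
theorems of \cite{RQ} hold in full. Their complexity bound fails for the original
algorithm. A bound of the same form holds when the inner solver works on the
relaxed gap and the outer loop includes every feature that survives screening.

\appendix
\bigskip

\noindent
Appendix~\ref{app:outer} proves Theorem~\ref{thm:complexity}, and
Appendix~\ref{app:ball} proves Theorem~\ref{thm:ball}. Appendix~\ref{app:inner}
analyzes the inner solver, and Appendix~\ref{app:duality} proves
Theorem~\ref{thm:duality}. The logical order is
\ref{app:duality}, \ref{app:ball}, \ref{app:inner}, \ref{app:outer}.

\section{Outer Loop Analysis}\label{app:outer}

We work under the hypotheses of Theorem~\ref{thm:complexity}, so $r\le\delta/2$.
Let $\A\subseteq\A'$, and let $\alpha'$ be either $\bar\alpha_\A$ or
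$\bar\alpha_{\A'}$. Then
\begin{equation}\label{eq:local}
|\tau_j(\alpha')|<\theta\ \text{ for all }j\in\A'\setminus\A
\quad\Longrightarrow\quad\bar\alpha_\A=\bar\alpha_{\A'} .
\end{equation}
Indeed, $D_\A$ and $D_{\A'}$ agree near $\alpha'$, and a local maximum of a
concave function is global. In particular, $\bar\alpha_\A=\bar\alpha$ whenever
$\A\supseteq\A^*$.

\begin{lemma}\label{lem:outer}
In step $s$, either $\K$ contains a feature of $\A^*\setminus\A_s$, or
$\K=\A^*\subseteq\A_s$.
\end{lemma}

\begin{proof}
Suppose $\K$ contains no such feature. Lemma~\ref{lem:inner} gives
$\|\alpha-\bar\alpha_{\A_s}\|<r$, so $|\tau_j(\bar\alpha_{\A_s})|<\theta$ for all
$j\in\A^*\setminus\A_s$. By \eqref{eq:local},
$\bar\alpha_{\A_s}=\bar\alpha_{\A_s\cup\A^*}=\bar\alpha$. Therefore
\[
|\tau_j(\bar\alpha)|<|\tau_j(\alpha)|+r<|\tau_j(\bar\alpha)|+\delta
\qquad\text{for all }j .
\]
This gives $\K=\A^*$, and the supposition then gives $\A^*\subseteq\A_s$.
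\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
By Lemma~\ref{lem:outer}, every inclusion step adds a new feature of $\A^*$.
Hence $m\le|\A^*|$, and the loop ends with $\K=\A^*\subseteq\A_m$.

\emph{Accuracy.} Since $\bar\alpha_{\A^*}=\bar\alpha$, Lemma~\ref{lem:inner} shows
that the last call returns a pair with
$G=Q(z)-D_{\A^*}(\alpha)<\min\{\xi,\bar\xi\}$ and $\|\alpha-\bar\alpha\|<\delta/2$.
For $j\notin\A^*$ we have $z_j=0$ and $|\tau_j(\alpha)|<\theta$, so
$D(\alpha)=D_{\A^*}(\alpha)$. For $j\in\A^*\setminus N$ we have
$|\tau_j(\alpha)|\ge\theta+\delta/2$, that is, $w-b_0\ge\delta/(4\lambda_2)$. If
$|z_j|<b_0$ for such a $j$, then \eqref{eq:g} gives the contradiction
\[
G\ge\lambda_2(w-|z_j|)^2-\lambda_2(b_0-|z_j|)^2\ge\lambda_2(w-b_0)^2
\ge\frac{\delta^2}{16\lambda_2}\ge\bar\xi .
\]
So \eqref{eq:envelope} yields $P(z)\le Q(z)+\lambda_0|N|$, and hence
$P(z)-D(\alpha)<\xi+\lambda_0|N|$.

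\emph{Cost.} Forming $\K$ costs $O(np)$ in each of the $m+1$ steps, and a call on
the empty set costs $O(n)$. This settles the case $\A^*=\emptyset$. Otherwise
$m\ge1$. An inner iteration on $k\ge1$ features costs $O(nk)$. By
Lemma~\ref{lem:inner} and the Cauchy--Schwarz inequality, the calls on
$\A_1,\dots,\A_m$ cost $O(n)$ times
\[
\sum_{s=1}^m|\A_s|\,c^s\phi(\bar\xi,c^s)
\le m\,\overline{|\A|}\,\bar c\,\phi(\bar\xi,\widehat c).
\]
The last call costs $O\big(n|\A^*|c^*\phi(\min\{\xi,\bar\xi\},c^*)\big)$.

It remains to replace $\phi$ by $\Omega$. If $2a\le b\le c$, then
$\phi(b,c)\le\frac12\phi(a,c)$, so $\phi(a,c)\le2\Omega(a,b,c)$. This gives the
first term of \eqref{eq:cost}, and also the third when $2\xi\le\bar\xi$. When
$2\xi>\bar\xi$, the third term is nonnegative and the last call is absorbed by
the summand $s=m$, because $|\A^*|\le|\A_m|$ and
$\phi(\bar\xi/2,c^*)\le4\phi(\bar\xi,c^m)$.
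\end{proof}

\section{Proof of Theorem~\ref{thm:ball}}\label{app:ball}

\begin{proof}
In $l_i^*(a)\ge av-l_i(v)$, put $v=u+\mu(a-l_i'(u))$ and use smoothness. This gives
\[
l_i^*(a)\ \ge\ au-l_i(u)+\frac\mu2\big(a-l_i'(u)\big)^2\ \ge\ au-l_i(u).
\]
Taking suprema over $u$ shows that $l_i^*(a)$ is the supremum of the middle
expression. Thus $l_i^*(a)-\frac\mu2a^2$ is a supremum of affine functions of $a$,
and is convex. It follows that every $L(\beta,\cdot)$ is $\mu$-strongly concave,
and so is their minimum $D$.

If $D$ is $\gamma$-strongly concave and $0<t<1$, then
\[
D(\bar\alpha)\ge D\big((1-t)\bar\alpha+t\alpha\big)
\ge(1-t)D(\bar\alpha)+tD(\alpha)+\frac\gamma2t(1-t)\|\alpha-\bar\alpha\|^2 .
\]
Rearrange, divide by $t$ and let $t\to0$. This is the first inequality of the
theorem. The second is $D(\bar\alpha)\le L(\beta,\bar\alpha)\le P(\beta)$.
\end{proof}

\section{Inner Algorithm Analysis}\label{app:inner}

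\begin{lemma}\label{lem:inner}
Let $k=|\A|$ and $0<\epsilon\le\bar\xi$. Algorithm~\ref{alg:inner} stops after at
most $c(k)\,\phi(\epsilon,c(k))$ updates. Its output satisfies
$G=Q(z)-D_\A(\alpha)<\epsilon$ and $\|\alpha-\bar\alpha_\A\|<r$.
\end{lemma}

\begin{proof}
By \eqref{eq:weak}, every iterate has $G=Q(z)-D_\A(\alpha)$ and
$Q(z)\ge D_\A(\bar\alpha_\A)$. The claims about the output therefore follow from
Theorem~\ref{thm:ball}, applied to $D_\A$.

Write $\tau_j=\tau_j(\alpha)$ and $g_j=g(\tau_j,z_j)$. For $j\in\A$ we claim that
\begin{equation}\label{eq:step}
\lambda_2(\beta_j-z_j)^2\le2\lambda_0+2g_j .
\end{equation}
If $\beta_j=0$, then $|\tau_j|\le\theta$ and $\Psi(\tau_j)=0$. So
$g_j\ge\lambda_2(|z_j|-b_0)_+^2$, and \eqref{eq:step} follows from
$|z_j|\le b_0+(|z_j|-b_0)_+$. If $\beta_j\ne0$, then $|\beta_j|=w$ and
$\tau_j=-M\sign(\beta_j)$. Since $M\ge2\lambda_2w$, we get
$M|z_j|+\tau_jz_j\ge2\lambda_2(w|z_j|-\beta_jz_j)$. Now \eqref{eq:g} gives
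$g_j\ge\lambda_2(\beta_j-z_j)^2-\lambda_0$, which implies \eqref{eq:step}.

Consider an update $z^+=z+\omega(\beta-z)$, so that $G\ge\epsilon$. By
Theorem~\ref{thm:duality} and \eqref{eq:envelope},
$\tau_j\beta_j+q(\beta_j)\le\Psi(\tau_j)$ for $j\in\A$. The columns have unit
norm, so $\|X(\beta-z)\|^2\le k\|\beta-z\|^2$. Smoothness of the losses and
convexity of $q$ now give
\begin{align*}
Q(z^+)-Q(z)
&\le\omega\sum_{j\in\A}\big(\tau_j(\beta_j-z_j)+q(\beta_j)-q(z_j)\big)
 +\frac{\omega^2k}{2\mu}\|\beta-z\|^2\\
&\le-\omega G+\frac{\omega^2k(\lambda_0k+G)}{\mu\lambda_2}
\ \le\ -\frac{\omega G}2 .
\end{align*}
The second line uses \eqref{eq:step}, then
$\lambda_0k+G\le(1+\lambda_0k/\epsilon)G$ and the choice of $\omega$.

Put $E=Q(z)-D_\A(\bar\alpha_\A)+\epsilon$. Before an update we have $E\le2G$, so
the update multiplies $E$ by at most $1-\omega/4$. At all times $E\ge\epsilon$.
At the start $E\le\widehat\xi+\epsilon\le c(k)$, because $Q(0)=P(0)$ and
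$D_\A\ge D$. Hence there are at most $\frac4\omega\log\frac{c(k)}\epsilon$
updates. Finally, $4/\omega\le c(k)/\epsilon$ because $\epsilon\le\widehat\xi$.
\end{proof}

\section{Duality}\label{app:duality}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
At $b=0$, the right side of \eqref{eq:key} is $\lambda_2(w^2-b_0^2)\ge0$, and it
vanishes exactly when $|\tau|\le\theta$. At $b\ne0$, it is a sum of two
nonnegative terms, and it vanishes exactly when $|\tau|\ge\theta$ and
$b=-\sign(\tau)w$. Its zero set is therefore the nonempty set $\mathfrak B(\tau)$.
Together with the Fenchel--Young inequality, this shows that every summand is
nonnegative in
\begin{align*}
P(\beta)-L(\beta,\alpha)
&=\sum_i\big(l_i(x_i^\top\beta)+l_i^*(\alpha_i)-\alpha_ix_i^\top\beta\big),\\
L(\beta,\alpha)-D(\alpha)
&=\sum_j\big(\tau_j(\alpha)\beta_j+\rho(\beta_j)-\Psi(\tau_j(\alpha))\big).
\end{align*}
The first sum vanishes exactly under (b), and the second exactly under (c). A
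finite convex function has a subgradient at every point, so $P=\max_\alpha L$.
Likewise $D=\min_\beta L$. This proves statement~3, and shows that $D$ is concave.

It follows that, for any pair $(\bar\beta,\bar\alpha)$,
\[
\text{saddle point}\iff\text{both sums vanish}
\iff\text{(b) and (c)}\iff P(\bar\beta)=D(\bar\alpha).
\]
Since $P(\beta)\ge D(\alpha)$ for all pairs, the last equality forces $\bar\beta$
to minimize $P$ and $\bar\alpha$ to maximize $D$. This proves statements~1 and~4.

The equality in statement~2 reads $\max D=\min P$. It is equivalent to the
existence of a pair with $P(\bar\beta)=D(\bar\alpha)$, provided both extrema are
attained. They are attained because $P$ and $-D$ (extended by $+\infty$) are lower
semicontinuous and coercive. Indeed, each $l_i$ has an affine minorant and
$\lambda_2>0$, while $\Psi\le0$ and $l_i^*(a)\ge|a|-\max\{l_i(1),l_i(-1)\}$.
\end{proof}

\end{document}
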